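# When Trials Make a Bayesian Sure of a Natural Direct Effect: Thresholds for a Discrete Hidden Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Didelez, Dawid & Geneletti (2006) define the natural direct effect under a no-confounding condition that randomized trials can test. The condition can hold while a hidden common cause of mediator and response still changes the effect. We ask what a Bayesian who allows for such a cause concludes when large trials bear the condition out. We assume finitely valued observed variables with positive probabilities, and prior densities for the conditional probabilities that are bounded above and away from zero. For a hidden cause with boundedly many levels we prove a dichotomy with an exact criterion: the posterior either concentrates on the mediation formula, whether or not that is correct, or stays diffuse. With binary observed variables and a flat prior, it concentrates if and only if the hidden cause has at most five levels. With binary observed variables and a Dirichlet process prior, it concentrates if and only if the mass parameter is at most four.

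## 1 INTRODUCTION

We regard an assumption about mediation as testable if it equates distributions under regimes that can be imposed. In the approach of Didelez, Dawid & Geneletti (2006), the natural direct effect of Pearl (2001) rests on such an assumption. The mediator $Z$ is drawn at random within strata of covariates $W$. Within these strata, and with the treatment $X$ fixed, the response $Y$ must depend on $Z$ in the same way whether $Z$ was imposed or arose by itself. Two randomized trials can check this.

Suppose the requirement holds without any stratification. One would then report the usual mediation formula. Yet $Z$ and $Y$ may have a hidden common cause $U$, and the equally legitimate choice $W=U$ can give a different effect (Robins & Richardson, 2011; Andrews & Didelez, 2021). One may reply that a common cause leaving no trace in any arm requires a coincidence, and that coincidences have prior probability zero (cf. Meek, 1995). However, under a continuous prior the absence of a common cause has probability zero too. To our knowledge it has not been asked which explanation the posterior prefers.

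The answer depends on a count. Let $X,Z,Y,U$ have $t,m,r,k$ levels, let the trial probabilities be positive, and let the prior density be bounded above and away from zero. The condition imposes $tm(r-1)$ equations, which can hold through cancellation. They also hold if $k-1$ levels of $U$ have weight zero. We show that the posterior of the effect concentrates on the mediation formula exactly when

$$k-1\le tm(r-1),$$

and that it does so at the parametric rate when the inequality is strict. This happens although the effect is not identified. The result is a special case of a criterion that covers every prior on the weights of $k$ levels.

Section 2 sets up the model and reduces the problem to a calculation with the prior. The general criterion is proved in Section 3. Section 4 derives the thresholds for Dirichlet weights and for the Dirichlet process, and Section 5 relates the results to earlier work.

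## 2 PRELIMINARIES

The variables $X$, $Z$ and $Y$ take $t$, $m$ and $r$ values, each number being at least two, and the values of $Y$ are real. We call the values $i$ of $X$ *arms*. Two of them, $x$ and the baseline $x^*$, are to be compared. Put

$$\ell=m-1,\qquad q=m(r-1),\qquad N=t(\ell+2q).$$

### 2.1 NATURAL DIRECT EFFECT

The regime $\sigma_X=s_i$ sets $X$ to $i$, and $\sigma_Z=s_z$ sets $Z$ to $z$. A variable whose indicator is omitted is left alone. For pre-treatment covariates $W$, the regime $\sigma_Z=d_{W,x^*}$ draws $Z$ from $p(z\mid W;\sigma_X=s_{x^*})$. Condition (9) of Didelez et al. is

$$Y\perp\!\!\!\perp\sigma_Z\mid(Z,W;\sigma_X=s_i)\tag{1}$$

for $i=x,x^*$. Under it their natural direct effect equals $E(Y;\sigma_X=s_x,\sigma_Z=d_{W,x^*})-E(Y;\sigma_X=s_{x^*})$.

Our model has one unobserved pre-treatment variable $U$, and parameters

$$\pi_u=p(u),\qquad b_{iu}(z)=p(z\mid u;\sigma_X=s_i),\qquad a_{izu}(y)=p(y\mid u,z;\sigma_X=s_i).$$

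The last is the same however $Z$ is generated, so $W=U$ satisfies (1). The target is the corresponding effect

$$NDE=\sum_{u,z,y}y\,\pi_u\,a_{xzu}(y)\,b_{x^*u}(z)-E(Y;\sigma_X=s_{x^*}).$$

This is also Pearl's effect if the model is read as structural equations with independent errors.

Label the levels so that $\pi_1\ge\pi_2\ge\cdots$. Write $\bar a_{iz}$ and $\bar b_i$ for the averages over $U$, and put

$$A_{izu}=a_{izu}-\bar a_{iz},\qquad B_{iu}=b_{iu}-b_{i1}.$$

The covariance of $a_{izU}(y)$ and $b_{iU}(z)$ is then

$$c_{iz}(y)=\sum_{u\ge2}\pi_uA_{izu}(y)B_{iu}(z).\tag{2}$$

Let $MF=\sum_{z,y}y\,\bar a_{xz}(y)\bar b_{x^*}(z)-E(Y;\sigma_X=s_{x^*})$ be the mediation formula, which ignores $U$. Its error is a covariance across two arms (cf. Yu, Ge & Elwert, 2024):

$$NDE-MF=\sum_{z,y}y\sum_{u\ge2}\pi_uA_{xzu}(y)B_{x^*u}(z).\tag{3}$$

### 2.2 EXPERIMENTAL DATA

One trial sets $X$ and records $(Z,Y)$. The other sets $(X,Z)$ and records $Y$. Each setting is applied to $n$ independent subjects. The cell probabilities are $\bar a_{iz}(y)\bar b_i(z)+c_{iz}(y)$ in the first trial and $\bar a_{iz}(y)$ in the second.

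The trials thus identify $\phi=(\bar a,\bar b,c)$. We use free coordinates throughout, omitting the last $y$ from $a$ and $c$ and the last $z$ from $b$, so that $\phi\in\mathbb R^N$. Condition (1) with $W=\emptyset$ holds in every arm exactly when the $tq$ coordinates of $c$ vanish.

**Standing assumption.** *At the true value $\phi_0$ we have $c=0$, and all $\bar a_{iz}(y)$ and $\bar b_i(z)$ are positive.*

Let $\mu$ be the value of $MF$ at $\phi_0$. If $U$ is unrestricted, the values of $NDE$ compatible with $\phi_0$ are

$$\sum_zE[Y_z\,1(Z^*=z)]-E(Y;\sigma_X=s_{x^*}),\tag{4}$$

where $(Z^*,Y_1,\dots,Y_m)$ has any joint law with margins $\bar b_{x^*},\bar a_{x1},\dots,\bar a_{xm}$. We call this interval *the bounds* (cf. Robins & Richardson, 2011; Miles et al., 2017).

**Example 1:** Let all variables be binary and $U$ a fair coin. Under $x^*$, let $Z=U$ with probability $0.9$, and let $Y$ be an independent fair coin. Under $x$, let $Z$ be an independent fair coin, and let $Y=1$ with probability $0.9$ if $Z=U$ and $0.1$ otherwise. This $U$ is a cross-world confounder in the sense of Andrews & Didelez (2021). Both trials show only independent fair coins, so $\mu=0$ and the bounds are $[-\frac12,\frac12]$. The true $NDE$ is $0.82-0.5=0.32$.

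### 2.3 POSTERIOR BEHAVIOUR

Let $\Pi$ be the prior, $\mathbb E$ its expectation, and $\Pi_n$ the posterior. We distinguish three kinds of behaviour.

*Concentration:* For every $\delta>0$, $\Pi_n(|NDE-\mu|>\delta)\to0$ in probability. The rate is $n^{-1/2}$ if this also holds with $\delta=R_n/\sqrt n$ for every $R_n\to\infty$.

*Staying diffuse:* For every $\eta>0$ there is a $\delta>0$ such that, for large $n$ and with probability at least $1-\eta$, all intervals $I$ of length $\delta$ have $\Pi_n(NDE\in I)\le\eta$.

*Filling the bounds:* For every open interval $I$ meeting the bounds, $1/\Pi_n(NDE\in I)$ is bounded in probability.

From now on $\varepsilon$ and $h$ range over $1,\frac12,\frac14,\dots$. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $\varepsilon$, $h$, $n$ or the parameters being integrated. Using the maximum norm, let

$$\Omega_\varepsilon=\{|\phi-\phi_0|\le\varepsilon\}.$$

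A standard shell argument (cf. Ghosal, Ghosh & van der Vaart, 2000) lets us condition on this event instead of the data.

**Lemma 1.** *Suppose that, for small $\varepsilon$,*

$$\Pi(\Omega_\varepsilon)\asymp\varepsilon^Nf(\varepsilon),\tag{5}$$

*where $f\ge1$ is nonincreasing. Let $\varepsilon_n$ be the largest $\varepsilon\le n^{-1/2}$. For every $\eta>0$ there are a constant $C$ and a power of two $R$ such that, for large $n$ and with probability at least $1-\eta$, all events $F$ satisfy*

$$C^{-1}\Pi(F\mid\Omega_{\varepsilon_n})\le\Pi_n(F)\le C\,\Pi(F\mid\Omega_{R\varepsilon_n})+\eta.$$

*Proof.* Write $\varepsilon=\varepsilon_n$. We have $\Pi(\Omega_{2^j\varepsilon})\lesssim2^{jN}\Pi(\Omega_\varepsilon)$ uniformly in $j\ge0$. This follows from (5) if $2^j\varepsilon$ is small, and otherwise from $\Pi(\Omega_\varepsilon)\gtrsim\varepsilon^N$.

The cell probabilities and $\phi$ are Lipschitz functions of each other. With probability at least $1-\eta$, the empirical frequencies lie within a fixed multiple of $\varepsilon$ of the true probabilities. We work on this event.

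The likelihood is proportional to $e^{-nK}$, where $K\ge0$ is the sum over settings of the Kullback–Leibler divergences of the empirical from the model distributions. On $\Omega_\varepsilon$, the chi-square bound on $K$ shows that $nK$ is bounded. Hence $\int e^{-nK}d\Pi\gtrsim\Pi(\Omega_\varepsilon)$.

For large $j$, Pinsker's inequality gives $nK\ge\kappa4^j$ outside $\Omega_{2^j\varepsilon}$, with a constant $\kappa>0$. The shell $\Omega_{2^{j+1}\varepsilon}\setminus\Omega_{2^j\varepsilon}$ therefore contributes $\lesssim2^{jN}e^{-\kappa4^j}\Pi(\Omega_\varepsilon)$ to the integral. Thus the integral is $\asymp\Pi(\Omega_\varepsilon)$, and for large $R$ the posterior mass outside $\Omega_{R\varepsilon}$ is below $\eta$. Both inequalities follow. ∎

## 3 FINITELY MANY HIDDEN LEVELS

In this section the prior satisfies the following assumption.

**(P)** *The variable $U$ has $k\ge2$ levels. The weights $\pi$ have an arbitrary prior, with zero weights allowed. Given $\pi$, the parameters $(a,b)$ have a density on their product of simplices that lies between two positive constants not depending on $\pi$.*

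### 3.1 THE CRITERION

With $h/0=\infty$, define

$$V(h)=\prod_{u=2}^k\min(1,h/\pi_u),\qquad T(h)=h^{-q}V(h)^\ell,\qquad J=\sum_hT(h).$$

These depend on the weights alone. For binary $Z$ and $Y$ and $\pi_4>0$, summing the geometric parts of the series gives $J\asymp\log(2\pi_3/\pi_4)/(\pi_2\pi_3)$.

**Theorem 1.** *Let the standing assumption and (P) hold.*

1. *If $\mathbb EJ^t=\infty$, the posterior of $NDE$ concentrates at $\mu$.*
2. *If $\mathbb EJ^t<\infty$, it stays diffuse. If in addition $k\ge m$ and the prior of the ordered weights has full support, it fills the bounds.*

Note that the criterion does not involve $\phi_0$.

### 3.2 PRIOR MASS NEAR THE TRUTH

We measure the influence of $U$ on the mediator by

$$g_{iz}=\max_{2\le u\le k}\pi_u|B_{iu}(z)|,\qquad G_i=\max_zg_{iz}.$$

Since $MF$ is a polynomial in $\phi$, (3) gives

$$|NDE-\mu|\lesssim\varepsilon+G_{x^*}\quad\text{on }\Omega_\varepsilon.\tag{6}$$

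Put $J_\xi(\varepsilon)=\sum_{h\ge\varepsilon}h^\xi T(h)$.

**Lemma 2.** *Under (P), for small $\varepsilon$ and fixed $0<\xi<1$,*

$$\Pi(\Omega_\varepsilon\mid\pi)\asymp\varepsilon^NJ_0(\varepsilon)^t,\qquad
\mathbb E[G_{x^*}^\xi1_{\Omega_\varepsilon}\mid\pi]\lesssim\varepsilon^NJ_\xi(\varepsilon)J_0(\varepsilon)^{t-1}.$$

*Proof of the upper bounds.* We treat both at once by allowing $\xi=0$. For use in Section 4.2 we keep track of powers of $\pi_1$, although here $\pi_1\ge1/k$. The argument also permits further levels $u>k$ whose parameters are held fixed.

Replace the conditional prior by Lebesgue measure, and let each free coordinate of $a$ range over $[0,1]$. Fix $b$ and a triple $(i,z,y)$. As functions of $(a_{izu}(y))_u$, the quantities $\bar a_{iz}(y)$ and $c_{iz}(y)$ have coefficient vectors

$$(\pi_u)_u\quad\text{and}\quad\big(\pi_u[b_{iu}(z)-\bar b_i(z)]\big)_u.\tag{7}$$

The minor on columns $1$ and $u$ is $\pi_1\pi_uB_{iu}(z)$. So the set where both quantities are within $\varepsilon$ of their true values has volume at most

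$$\min\Big(\frac{2\varepsilon}{\pi_1},\frac{4\varepsilon^2}{\pi_1g_{iz}}\Big)\le\frac{4\varepsilon^2}{\pi_1\max(\varepsilon,g_{iz})}.\tag{8}$$

Next change variables from $b$ to $(\bar b,B)$. The determinant is at least $\pi_1$ for each of the $t\ell$ free pairs $(i,z)$. Integrating out $\bar b$ yields

$$\mathbb E[G_{x^*}^\xi1_{\Omega_\varepsilon}\mid\pi]\lesssim\pi_1^{-N}\varepsilon^N\int G_{x^*}^\xi\prod_{i,z}\max(\varepsilon,g_{iz})^{1-r}\,dB.\tag{9}$$

The integral factorizes over arms. It remains to show, dropping the index $i$, that

$$\int G^\xi\prod_z\max(\varepsilon,g_z)^{1-r}\,dB\lesssim J_\xi(\varepsilon).\tag{10}$$

The $m$ vectors $(B_u(z))_{u=2}^k$ lie in $[-1,1]^{k-1}$ and sum to zero, so any $\ell$ of them serve as coordinates. For one such vector, the set $\{g_z\le h\}$ has volume $2^{k-1}V(h)$.

Round each $\max(\varepsilon,g_z)$ up to a power of two, and order the results as $h_0\ge h_1\ge\dots\ge h_\ell$. There are at most $m!$ orderings, so we may fix one and use the last $\ell$ vectors as coordinates. As $\xi<r-1$, the integrand is $\lesssim h_1^{\xi+1-r}\prod_{j=1}^\ell h_j^{1-r}$.

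Put $\omega=(r-1-\xi)/\ell>0$. The region with given $h_1,\dots,h_\ell$ contributes at most a constant times

$$h_1^{\xi+1-r}\prod_{j=1}^\ell V(h_j)h_j^{1-r}
=\prod_{j=1}^\ell\big[h_j^\xi T(h_j)\big]^{1/\ell}\Big(\frac{h_j}{h_1}\Big)^{\omega}
\le\Big[\sum_{j=1}^\ell h_j^\xi T(h_j)\Big]\prod_{j=1}^\ell\Big(\frac{h_j}{h_1}\Big)^{\omega}.$$

With the ratios $h_j/h_1$ fixed, the last bracket sums over $h_1$ to at most $\ell J_\xi(\varepsilon)$. The remaining sum over the ratios is bounded by a product of convergent geometric series. This proves (10).

*Proof of the lower bound.* We use an elementary fact. If $\rho>0$ is fixed and $\Lambda$ is a linear map into $\mathbb R^q$ of norm $\lesssim G$, then

$$\operatorname{vol}\{v:|v|\le\rho,\ |\Lambda v|\le\varepsilon\}\gtrsim\big(\varepsilon/\max(\varepsilon,G)\big)^q.\tag{11}$$

Indeed, the image of $\{|v|\le\rho/2\}$ is covered by $\lesssim(\max(\varepsilon,G)/\varepsilon)^q$ cubes of side $\varepsilon$. Take the cube whose preimage in $\{|v|\le\rho/2\}$ has the largest volume, and subtract from this preimage one of its own points.

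Use the coordinates $(\bar a,\bar b,A,B)$, with $u\ge2$ in $A$ and $B$. The Jacobian is $\asymp1$ because $\pi_1\ge1/k$. By positivity there is a $\rho\in(0,1)$, independent of $\pi$, such that the parameters are valid whenever $|A|,|B|\le\rho$ and the averages are within $\rho$ of their true values.

In arm $i$ the averages contribute volume $\asymp\varepsilon^{\ell+q}$. By (2), $c_i$ is linear in $A_i$ with norm $\lesssim G_i$. By (11), the arm therefore contributes at least a constant times

$$\varepsilon^{\ell+2q}\int_{|B_i|\le\rho}\max(\varepsilon,G_i)^{-q}\,dB_i
\ \ge\ \tfrac12\,\varepsilon^{\ell+2q}\sum_{h\ge\varepsilon}h^{-q}\operatorname{vol}\{|B_i|\le\rho,\ G_i\le h\}.$$

The last set contains the box $|B_{iu}(z)|\le(\rho/m)\min(1,h/\pi_u)$, $z<m$, whose volume is $\asymp V(h)^\ell$. Multiplying over arms completes the proof. ∎

### 3.3 PROOF OF THE CRITERION

By Lemma 2, (5) holds with $f(\varepsilon)=\mathbb EJ_0(\varepsilon)^t$, which increases to $\mathbb EJ^t$ as $\varepsilon\to0$. So Lemma 1 applies.

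*Concentration.* Suppose $f(\varepsilon)\to\infty$. For every $\delta>0$ we have $J_\xi(\varepsilon)\le\delta^\xi J_0(\varepsilon)+C_\delta$, where $C_\delta=\sum_{h>\delta}h^{-q}$. Lemma 2 and Jensen's inequality give

$$\mathbb E[G_{x^*}^\xi\mid\Omega_\varepsilon]\lesssim\delta^\xi+C_\delta f(\varepsilon)^{-1/t},$$

with an implied constant free of $\delta$. The left side thus tends to zero. Part 1 follows from (6) and Lemma 1.

*Staying diffuse.* Suppose $\mathbb EJ^t<\infty$. With at most two positive weights we would have $V(h)\ge h$, hence $J=\infty$ because $q>\ell$. So $k\ge3$ and $\pi_3>0$ almost surely.

Fix $z=1$ and a free value $y$, and let $y'$ be the omitted value. As a function of $(a_{x1u}(y))_u$, $NDE$ is affine with coefficients $(y-y')\pi_ub_{x^*u}(1)$. Adjoin this row to the two rows (7) for $i=x$. The minor on the first three columns is

$$\Delta=(y-y')\,\pi_1\pi_2\pi_3\,\big[B_{x2}(1)B_{x^*3}(1)-B_{x3}(1)B_{x^*2}(1)\big],$$

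which is nonzero almost everywhere. If $NDE$ must also lie in an interval $I$ of length $\delta$, the volume bounded in (8) is, for this triple, also at most $4\varepsilon^2\delta/|\Delta|$. Repeating the derivation of (9) and using $\Pi(\Omega_\varepsilon)\gtrsim\varepsilon^N$, we get

$$\Pi(NDE\in I\mid\Omega_\varepsilon)\lesssim\mathbb E\Big[\pi_1^{-N}\int\min\Big(1,\frac\delta{|\Delta|}\Big)\prod_{i,z}g_{iz}^{1-r}\,dB\Big]\tag{12}$$

uniformly in $I$ and $\varepsilon$. Without the minimum, the right side is $\lesssim\mathbb E[\pi_1^{-N}J^t]<\infty$, by (10) with $\xi=0$ and $\varepsilon\to0$. By dominated convergence it tends to zero with $\delta$. Now apply Lemma 1.

*Filling the bounds.* Under the additional assumptions, choose a joint law for which (4) lies in the open interval $I$. Take $U=Z^*$, with $k-m$ extra levels of weight zero. On the levels of positive weight, let $Z=U$ in arm $x^*$, and let $a_{xzu}$ be the law of $Y_z$ given $Z^*=u$. Set all other conditional distributions equal to their true averages, and order the levels by weight.

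Now shrink every conditional distribution slightly towards its average. This gives a point with positive conditional probabilities, the true averages, and $NDE\in I$. At this point $B_x=0$, and $A_i=0$ for $i\ne x$.

A small box around it in the coordinates $(\pi,\bar a,\bar b,A,B)$ still has $NDE\in I$, and its range of weights has positive prior probability. In arm $x$, fix $A_x$ and apply (11) to $B_x$. In every other arm, fix $B_i$ and apply (11) to $A_i$. Taking $G=1$ each time, and including the volume of the averages, we obtain

$$\Pi(NDE\in I,\ \Omega_\varepsilon)\gtrsim\varepsilon^N\asymp\Pi(\Omega_\varepsilon).$$

The lower bound of Lemma 1 finishes the proof. ∎

## 4 STANDARD PRIORS

### 4.1 DIRICHLET WEIGHTS

**Theorem 2.** *Let the standing assumption and (P) hold. Suppose that, before ordering, the weights have a density $\asymp\prod_u\pi_u^{\alpha-1}$ with $\alpha>0$. Put*

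$$\lambda=(k-1)\min(\alpha,t\ell).$$

*If $\lambda\le tq$, the posterior of $NDE$ concentrates at $\mu$, with rate $n^{-1/2}$ if $\lambda<tq$. If $\lambda>tq$, it stays diffuse, and it fills the bounds provided $k\ge m$.*

Informally, making one level of $U$ harmless to precision $\varepsilon$ costs prior mass $\varepsilon^\alpha$ if the level is made rare. It costs $\varepsilon^{t\ell}$ if the level is given the mediator distributions of level 1. Cancellation in all the covariances (2) costs $\varepsilon^{tq}$, however many levels there are.

*Proof.* Up to constants and symmetry we may restrict to the event that the first weight is the largest. There the other weights have density $\asymp\prod_{u\ge2}\pi_u^{\alpha-1}$, on a region lying between $[0,1/k]^{k-1}$ and $[0,1]^{k-1}$. Integrating one coordinate at a time gives

$$\mathbb ET(h)^t=h^{-tq}\,\mathbb EV(h)^{t\ell}\asymp h^{\lambda-tq}L(h),$$

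where $L(h)=\log^{k-1}(2/h)$ if $\alpha=t\ell$, and $L(h)=1$ otherwise. By nonnegativity and Minkowski's inequality,

$$\sum_h\mathbb ET(h)^t\le\mathbb EJ^t\le\Big(\sum_h[\mathbb ET(h)^t]^{1/t}\Big)^t.$$

Thus $\mathbb EJ^t$ is finite exactly when $\lambda>tq$, and Theorem 1 gives everything except the rate.

If $\lambda<tq$, choose $\xi\in(0,1)$ with $\lambda+t\xi<tq$. Minkowski's inequality gives

$$\mathbb EJ_\xi(\varepsilon)^t\lesssim\varepsilon^{t\xi+\lambda-tq}L(\varepsilon)\lesssim\varepsilon^{t\xi}f(\varepsilon).$$

By Lemma 2 and Hölder's inequality, $\mathbb E[G_{x^*}^\xi\mid\Omega_\varepsilon]\lesssim\varepsilon^\xi$. The rate follows from Markov's inequality, (6) and Lemma 1. ∎

The case $\alpha=1$ is the result stated in the introduction.

**Example 1 ctd.:** Here $tq=4$ and $t\ell=2$. With uniform priors on the conditional probabilities, the posterior behaves as follows.

| Weights | Concentrates at $0$ with rate $n^{-1/2}$ | Concentrates at $0$ (borderline) | Diffuse, filling $[-\frac12,\frac12]$ |
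|---|---|---|---|
| $\alpha=\frac12$ | $k\le8$ | $k=9$ | $k\ge10$ |
| $\alpha=1$ | $k\le4$ | $k=5$ | $k\ge6$ |
| $\alpha\ge2$ | $k=2$ | $k=3$ | $k\ge4$ |

With $k=2$ the analyst has the correct model, and the truth is interior to the support of the prior. Nevertheless, the probability that a central credible interval covers the true effect $0.32$ tends to zero.

With $k=6$ and $\alpha=1$ the posterior stays diffuse. Now add a third treatment arm in which only independent fair coins are observed. Then $tq=6>\lambda=5$, and the posterior for the original comparison of $x$ with $x^*$ concentrates at zero with rate $n^{-1/2}$.

### 4.2 DIRICHLET PROCESS

Concentration can also occur without any bound on the number of levels. Let $v_1,v_2,\dots$ be independent $\mathrm{Beta}(1,\theta)$ variables, put $w_j=v_j\prod_{l<j}(1-v_l)$, and let $\pi$ be the decreasing rearrangement of $w$. Let the parameter vectors of the levels be drawn independently of each other and of $\pi$, from a common density bounded above and away from zero. This is a Dirichlet process prior with mass $\theta>0$.

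**Theorem 3.** *Under this prior and the standing assumption, the posterior of $NDE$ concentrates at $\mu$ if $\theta\le tq$, with rate $n^{-1/2}$ if $\theta<tq$. If $\theta>tq$ it stays diffuse.*

*Proof.* Put $\tau=1-\pi_1$. By (2) and (3), $|c|\le\tau$ and $|NDE-MF|\lesssim\tau$.

*The weights.* Given $\pi$, the first stick $w_1$ equals $\pi_u$ with probability $\pi_u$ (Pitman, 2006, Chapter 3). Also $1-w_1$ is $\mathrm{Beta}(\theta,1)$, and the other sticks, rescaled, form a copy $w'$ of $w$ independent of $w_1$. Let $\pi'$ be its rearrangement. Then for any function $F\ge0$,

$$\mathbb EF(\pi)=\int_0^1\frac{\theta\tau^{\theta-1}}{1-\tau}\,\mathbb E\big[F(1-\tau,\tau\pi')\,1(\tau\pi_1'\le1-\tau)\big]\,d\tau.\tag{13}$$

On the indicated event, $(1-\tau)^{-N-1}\le Q:=(2/\pi_1')^{N+1}$. All moments of $Q$ are finite. To see this, note that the $-\log(1-v_j)$ are independent exponentials. The number $\nu$ of sticks of $w'$ needed to reach mass $\frac12$ is therefore one plus a Poisson variable, and $\pi_1'\ge1/(2\nu)$.

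*Upper bound.* Choose $\gamma\in(\theta,\theta+1)$, with $\gamma<tq$ if $\theta<tq$. For a suitable $k\ge3$, write $\gamma=\gamma_1+\dots+\gamma_{k-1}$ with $0<\gamma_j<1$ and $\gamma-\gamma_1<\theta$. Define $V$, $J_0$ and $J$ from the weights $\pi_{j+1}=\tau\pi_j'$, $j<k$. These are the largest $k-1$ of the numbers $\tau w_j'$, and $\gamma_j<t\ell$, so

$$V(h)^{t\ell}\le(h/\tau)^\gamma\prod_{j<k}(w_j')^{-\gamma_j}.$$

In the product, each stick-breaking variable $v_j'$ has exponent above $-1$, and each $1-v_j'$ has exponent above $-\theta$. The product thus has a finite moment of some order greater than one. Hölder's inequality and $V\le1$ give $\mathbb E[QV(h)^{t\ell}]\lesssim\min(1,h/\tau)^\gamma$, uniformly in $\tau$. By Minkowski's inequality,

$$\mathbb E[QJ_0(\varepsilon)^t]\lesssim\Big(\sum_{h\ge\varepsilon}h^{-q}\min(1,h/\tau)^{\gamma/t}\Big)^t\lesssim\varepsilon^{-tq}\min(1,\varepsilon/\tau)^{\min(\gamma,tq)}.\tag{14}$$

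The last step holds because the terms decay geometrically away from $h=\varepsilon$ if $\gamma<tq$, and away from $h\asymp\max(\varepsilon,\tau)$ if $\gamma>tq$.

Condition on the parameters of the levels $u>k$, and apply (9) and (10) with $\xi=0$. Together with (13) and (14), this gives for every $\tau_0\ge0$

$$\Pi(\Omega_\varepsilon,\ \tau>\tau_0)\lesssim\varepsilon^{N-tq}\int_{\tau_0}^1\tau^{\theta-1}\min(1,\varepsilon/\tau)^{\min(\gamma,tq)}\,d\tau.\tag{15}$$

In particular $\Pi(\Omega_\varepsilon)\lesssim\varepsilon^Nf(\varepsilon)$, where $f(\varepsilon)$ is $\varepsilon^{\theta-tq}$, $\log(1/\varepsilon)$ or $1$ according as $\theta$ is below, equal to or above $tq$.

*Lower bound.* The event $\Omega_\varepsilon$ occurs if $\tau\le\varepsilon/2$ and the parameters of level 1 are within $\varepsilon/2$ of the true averages. This has probability $\gtrsim\varepsilon^{\theta+N-tq}$, which matches the upper bound when $\theta<tq$.

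For the other cases, fix $\kappa>0$ so small that the requirements $|b_{i2}(z)-\bar b_i^{\,0}(z)|\ge2\kappa$ for all $i,z$ define a set of positive volume. Here $\bar b^{\,0}$ denotes the true average. Restrict the $b_{i2}$ to this set. For a small constant $\rho$, suppose $\varepsilon/\rho\le\tau\le\rho$ and $\pi_1'\ge1-\rho$, and fix the parameters of the levels $u\ge3$ arbitrarily.

Every value of $\bar b$ within $\varepsilon$ of the truth is obtained from valid parameters $b_{i1}=\bar b_i^{\,0}+O(\rho)$. These fill a volume $\gtrsim\varepsilon^{t\ell}$ and have $|B_{i2}(z)|\ge\kappa$.

Given also $(\bar a,c)$ within $\varepsilon$ of the truth, solve (2) for $A_{iz2}(y)$. Since $\pi_2\ge\tau/2$, $\sum_{u\ge3}\pi_u\le\rho\tau$ and $\varepsilon\le\rho\tau$, the solution is $O(\rho/\kappa)$. The equation for the average then gives $a_{iz1}=\bar a_{iz}+O(\rho)$. For small $\rho$, both $a_{iz1}$ and $a_{iz2}$ are valid distributions.

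By (7), each map $(a_{iz1}(y),a_{iz2}(y))\mapsto(\bar a_{iz}(y),c_{iz}(y))$ has determinant at most $\tau$ in absolute value. Hence $\Pi(\Omega_\varepsilon\mid\pi)\gtrsim\varepsilon^N\tau^{-tq}$ for the weights considered. As $\pi_1'\ge1-\rho$ has positive probability, (13) yields

$$\Pi(\Omega_\varepsilon)\gtrsim\varepsilon^N\int_{\varepsilon/\rho}^\rho\tau^{\theta-tq-1}\,d\tau.$$

So (5) holds in all three cases.

*Conclusion.* If $\theta<tq$, (15) gives $\Pi(\tau>R\varepsilon\mid\Omega_\varepsilon)\lesssim R^{\theta-\gamma}$ uniformly in $R\ge1$. If $\theta=tq$, it gives $\Pi(\tau>\delta\mid\Omega_\varepsilon)\lesssim\log(1/\delta)/\log(1/\varepsilon)$ for $0<\delta<1$. Lemma 1 turns these into the two concentration statements.

If $\theta>tq$, then (13) and (14) with $\varepsilon\to0$ give $\mathbb E[\pi_1^{-N}J^t]<\infty$. The bound (12), again derived with the levels $u>k$ held fixed, tends to zero with $\delta$. By Lemma 1 the posterior stays diffuse. ∎

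## 5 DISCUSSION

Didelez et al. close by asking how sensitive their concepts are to the assumed graph. Lok (2016) gives conditions under which two choices of $W$ yield the same effect, but these cannot be checked when one of the choices is hidden. The bounds of Robins & Richardson (2011) and Miles et al. (2017) describe what remains possible. Our results determine, for the priors considered, when a Bayesian discards all but one point of these bounds.

The posterior of a partially identified parameter ordinarily approaches its conditional prior given the identified part (Moon & Schorfheide, 2012; Gustafson, 2015). That conditional prior is determined only almost everywhere. Under the priors of Section 4, the hypothesis $c=0$ is a null set, so it needs separate treatment. It is nonetheless the hypothesis one hopes to confirm. Moreover, Lemma 1 uses only that the frequencies are within $O_P(n^{-1/2})$ of those of $\phi_0$, so the conclusions persist under violations of (1) of that order.

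Robins & Wasserman (1999) study Bayesian inference from an absent association when the absence of confounding has positive prior probability. In our setting such a prior gives $J=\infty$ with positive probability, and concentration follows from Theorem 1. Theorems 2 and 3 show that no such prior mass is needed.

Comparing prior volumes near the singularities of a model is the method of singular learning theory (Watanabe, 2009). It was applied to latent class models by Rusakov & Geiger (2005) and to near-unfaithfulness by Lin et al. (2014). The closest result to ours is that of Rousseau & Mengersen (2011), where the Dirichlet parameter decides whether superfluous components of a strongly identifiable mixture are emptied. The competition between emptying and duplicating components reappears in our $\min(\alpha,t\ell)$. Our mixture is not identifiable, and cancellation is a third possibility. It is this possibility that creates a threshold in $k$ and decides the fate of the causal parameter.

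We have treated discrete variables, a pre-treatment hidden cause, and conditional probabilities with prior densities bounded above and below. Priors supported on deterministic response types, for instance, are not covered. Within this scope, a narrow credible interval after a successful check of (1) can be produced entirely by the chosen number of latent classes or the mass parameter. For an analyst who does not intend this, Theorems 2 and 3 say exactly how large these must be.
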